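# One hidden layer generates fractional Brownian motion at the free-knot rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the smallest uniform error with which a ReLU network with one hidden layer of $n$ neurons, fed with time and a standard Gaussian vector, can generate fractional Brownian motion on $[0,1]$. For every fixed Hurst parameter $H\in(0,1)$, and for the best coupling of the network with the process, the expected error is of order exactly $n^{-H}$. The upper bound uses at most $n$ Gaussian inputs and $\mathcal O(n\log\log n)$ nonzero parameters, and it also holds almost surely with a random constant. Thus splines with Gaussian knots and deterministic slope changes reach the rate of splines fitted freely to each path. They also beat the rate $n^{-H}\sqrt{\log n}$, which is optimal for $n$-term Gaussian series and was obtained by Allouche, Girard and Gobet with networks of logarithmic depth.

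**Keywords:** fractional Brownian motion, shallow networks, generative models, free-knot splines, Gaussian isoperimetry

**MSC:** 60G22, 60G15, 41A15, 62M45

## 1 Introduction

A generative model for a stochastic process consists of a function $f(t,z)$ and a latent random vector $Z$ such that the path $f(\cdot,Z)$ is close in law to the process. Here $Z$ is a standard Gaussian vector, $f$ is a ReLU neural network (NN), and the target is fractional Brownian motion (fBm) $B^H$. Closeness means that the two paths can be coupled so as to be close in the uniform norm.

Allouche, Girard and Gobet [1] studied this problem using the wavelet expansions of [2]. With $N$ latent variables, they obtain an error of order $N^{-H}\sqrt{\log N}$ outside an event of prescribed probability $p>0$. Their networks have $\mathcal O(\log N)$ hidden layers and $\mathcal O(N^{1+\zeta}\log N)$ neurons, for any $\zeta>0$, with $\zeta=0$ allowed if $H=1/2$. By Kühn and Linde [12], no Gaussian series converges faster. Three questions are raised in [1, Remark 2]: whether a nonlinear use of $N$ Gaussian variables can improve the rate, whether logarithmic depth is needed, and whether $p=0$ is possible.

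We answer all three with a single hidden layer. A network with $n$ neurons and at most $n$ latent variables achieves the error

$$\mathcal O(n^{-H}),$$

in expectation and almost surely, and no network with one hidden layer of $n$ neurons has a better rate.

The closest earlier results, besides [1], concern free-knot splines. Their uniform rate is $n^{-1/2}$ for Brownian motion [11, 6] and $n^{-H}$ for fBm [5]. The latter is also the rate of $n$-bit quantization [8]. Our lower bound is essentially the free-knot bound, and we include a short proof.

The upper bound is the new part. In free-knot approximation, the knots and the coefficients are chosen after looking at the path. In a network with one hidden layer, the changes of slope are deterministic and the knots form a Gaussian vector. There is no earlier layer with which to locate the rough parts of a path or to turn Gaussian inputs into discrete choices. General results on generators of finite-dimensional laws [3, 15], and on deep networks with low-dimensional latent parameters [16], do not cover this situation.

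Section 2 states the results and Section 3 proves them. Four auxiliary lemmas are proved in the Appendix.

**Notations.** We write $\sigma(x)=\max(x,0)$, $\langle x\rangle=(1+x^2)^{1/2}$ and $\widehat f(\xi)=\int f(t)e^{-\mathbf i t\xi}\,dt$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the uniform norm on $[0,1]$. Positive constants $c,C$ depend only on $H$ and may change from line to line. Numbered constants keep their value.

## 2 Preliminaries and main results

### 2.1 Fractional Brownian motion and shallow networks

We normalize $B^H$ to have spectral density $|\xi|^{-2H-1}$. It is thus the centered continuous Gaussian process with $B^H(0)=0$ and

$$\mathbb E|B^H(t)-B^H(s)|^2=\frac1{2\pi}\int|e^{\mathbf i\xi(t-s)}-1|^2|\xi|^{-2H-1}\,d\xi .$$

Let $\mathcal N_n$ be the set of networks

$$f(t,z)=a_0+\sum_{i=1}^n a_i\,\sigma(b_it+v_i\cdot z+b_i'),\qquad z\in\mathbb R^N,$$

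with arbitrary real parameters and arbitrary latent dimension $N$.

### 2.2 Main result for NN generative models with one hidden layer

**Theorem 1.** *Let $H\in(0,1)$. There are $c,C>0$ such that the following holds for every $n\ge3$.*

1. *There exist $f_n\in\mathcal N_n$, with latent dimension at most $n$ and at most $Cn\log\log n$ nonzero parameters, and a coupling of a standard Gaussian vector $Z$ with $B^H$, such that*
$$\mathbb E\|B^H-f_n(\cdot,Z)\|_\infty\le Cn^{-H},\qquad \mathbb P\big(\|B^H-f_n(\cdot,Z)\|_\infty>Cn^{-H}\big)\le n^{-2}.$$
2. *For every $f\in\mathcal N_n$ and every random vector $Z$ coupled with $B^H$,*
$$\mathbb P\big(\|B^H-f(\cdot,Z)\|_\infty\le cn^{-H}\big)\le e^{-n}.$$

In particular, the best Wasserstein-1 error over $\mathcal N_n$, for the uniform norm, is of order $n^{-H}$. Taking the couplings conditionally independent given $B^H$ and applying the Borel–Cantelli lemma gives the case $p=0$.

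**Corollary 2.** *One probability space carries $B^H$, standard Gaussian vectors $Z^{(n)}$ and a finite random variable $C'$ such that, almost surely, $\|B^H-f_n(\cdot,Z^{(n)})\|_\infty\le C'n^{-H}$ for all $n\ge3$.*

**Remark 1.** The ramp

$$x\mapsto\sigma(x+\Delta)-\sigma(x)\tag{1}$$

vanishes for $x\le-|\Delta|$, equals $\Delta$ for $x\ge|\Delta|$, and is bounded by $|\Delta|$. Steep ramps whose heights are the increments of $B^H$ on a regular grid already give the rate $N^{-H}\sqrt{\log N}$ with $2N$ neurons. The difficulty is to remove the logarithm.

**Remark 2.** For large $n$, the coupling in Theorem 1 cannot be jointly Gaussian. In a jointly Gaussian coupling, $B^H-\mathbb E[B^H|Z]$ is centered and independent of $Z$. Jensen's inequality and [12] then give, for any measurable generator $f$ with $N$ latent variables,

$$\mathbb E\|B^H-f(\cdot,Z)\|_\infty\ge\mathbb E\|B^H-\mathbb E[B^H|Z]\|_\infty\ge cN^{-H}\sqrt{\log N}.$$

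### 2.3 Discussion

| | [1] | Theorem 1 and Corollary 2 |
|---|---|---|
| hidden layers | $\log N$ | $1$ |
| neurons | $N^{1+\zeta}\log N$ | $N$ |
| nonzero parameters | $N^{1+\zeta}\log N$ | $N\log\log N$ |
| uniform error | $N^{-H}\sqrt{\log N}$ | $N^{-H}$ |
| exceptional probability | $p>0$ | $0$ |

*Table 1: Orders of magnitude with $N$ latent variables.*

The optimality statement concerns one hidden layer and the number of neurons. We make no claim about the best rate for deeper networks, and we do not know whether the factor $\log\log n$ in the parameter count is needed. The constants are very large, and the coupling comes from an existence theorem.

## 3 Proofs

After the lower bound, we construct generators for stationary Gaussian processes and then sum them over scales.

The logarithm in the series rate is caused by the rare places where the path is unusually rough. We give high resolution only to a sparse set of windows, and we translate this set by a Gaussian variable. The windows then cover any few prescribed places with a probability that is not too small. Gaussian isoperimetry converts this loss of probability into a small displacement of the path. We repeat the step on longer and longer intervals, in the spirit of hierarchical error correction [9].

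Gaussian knots can also travel far and pile up. For this reason the induction keeps the law of a nearby process *dominated* by a multiple, close to 1, of the target law.

### 3.1 Lower bound

Divide $[0,1]$ into $2n$ equal intervals. Let $D_k$ be the second difference of $B^H$ at the endpoints and midpoint of the $k$-th interval. The stationary sequence $(2n)^HD_k$ has spectral density

$$\sum_{j\in\mathbb Z}|e^{\mathbf i(\xi+2\pi j)/2}-1|^4|\xi+2\pi j|^{-2H-1}\ge c,$$

as one sees from the term with $\xi+2\pi j\in[\pi,3\pi]$. Hence any $n$ of the $D_k$ have a joint density bounded by $(Cn^H)^n$.

The path $f(\cdot,Z)$ is affine on at least $n$ of the intervals. If the error is at most $x$, then $|D_k|\le4x$ on each of them. This has probability at most $4^n(Cxn^H)^n$, which proves Theorem 1(2). ∎

### 3.2 Kernels and blocks

Fix $\alpha\in(H,1)$, an integer $q\ge4$, $\varepsilon=1/q$ and $\beta$ such that

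$$\alpha(1-\varepsilon)>H,\qquad \alpha(1+\varepsilon)<1,\qquad \max(1,H+\tfrac12)<\beta<\tfrac32 .\tag{2}$$

We choose $C_*$ large compared with all the exponents $C$ in the bounds $L^C$ below, and then $L_*$ large. The parameter $L$ and the integer $\ell$ always satisfy

$$L\ge L_*,\qquad L^{C_*}\le\ell\le e^L.\tag{3}$$

Set

$$\lambda=\ell^{1/1000},\quad R=\ell^{0.6},\quad r=\ell^{0.95},\quad\theta=\ell^{-1/100},\qquad \|f\|_{(\ell)}=\sup_{t\in\mathbb R}|f(t)|\langle t/\ell\rangle^2 .$$

An *$L$-kernel* is a pair of real even functions $(\varphi_1,\varphi_2)$ with $\|\varphi_1\|_2^2+\|\varphi_2\|_2^2\le1$ and

$$|\widehat\varphi_a^{(l)}(\xi)|\le L\langle\xi\rangle^{-\beta}\quad(a=1,2,\ 0\le l\le100),\qquad \widehat\varphi_2(\xi)\ge L^{-1}\langle\xi\rangle^{-\beta}.$$

In particular, $|\varphi_a(t)|\le CL\langle t\rangle^{-100}$. Define $f^\sharp$ by $f=\varphi_2*f^\sharp$. The Plancherel and Leibniz formulas give

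$$\int|f^\sharp|^2\langle t\rangle^{20}dt\le L^C\sum_{l\le10}\int|\widehat f^{(l)}|^2\langle\xi\rangle^{2\beta}d\xi.\tag{4}$$

For independent white noises $W_1,W_2$ and a bounded function $w\ge0$, put

$$Y_w=\sum_{a=1,2}\varphi_a*(\sqrt w\,W_a).$$

The choice $w\equiv1$ gives a stationary process $Y$ with spectral density $\widehat\varphi_1^2+\widehat\varphi_2^2$. Adding independent processes $Y_w$ adds their profiles $w$. If a Gaussian process has $\varphi_2*(\sqrt w\,W_2)$ as an independent summand, its Cameron–Martin norm satisfies

$$|f|_{\rm CM}^2\le\int|f^\sharp|^2/w.\tag{5}$$

Let $\rho$ equal $\sin(\pi(t+r)/4r)$ on $[-r,r]$, $1$ on $[r,\ell-r]$, $\cos(\pi(t-\ell+r)/4r)$ on $[\ell-r,\ell+r]$, and $0$ elsewhere. It is $1/r$-Lipschitz, and $\sum_{i\in\mathbb Z}\rho(t-i\ell)^2=1$. Let $\gamma_\ell$ be the law of $Y_{\rho^2}$ on the separable Banach space of continuous functions that are $o(t^{-2})$ at infinity.

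**Lemma 3.** *Let $V$ be a centered Gaussian independent summand of $Y_{\rho^2}$ with $\sup_t\operatorname{Var}V(t)\le s^2$, where $s\ge1/\ell$. For $K\ge\log\ell$,*
$$\mathbb P(\|V\|_{(\ell)}>Cs\sqrt K)\le e^{-K}.$$
*Moreover, $\|h\|_{(\ell)}\le C|h|_{\rm CM}$ on the Cameron–Martin space of $\gamma_\ell$.*

**Lemma 4.** *Let $V$ be a centered Gaussian element, let $\mathbb P(V\in F)\ge3/4$, and let $h$ belong to the Cameron–Martin space of $V$. There is a random element $V^\circ\in F$ such that*
$$\operatorname{law}(V^\circ+h)\le4e^{|h|_{\rm CM}^2/2}\operatorname{law}(V).$$
*For $h=0$, it has the law of $V$ conditioned on $F$.*

The next lemma turns bounds on probabilities into a bounded displacement. For related bounds under Lipschitz assumptions on the log-density, see [10].

**Lemma 5.** *Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and let $\Xi$ have law $\nu$. Let $D\ge2$, $0<\delta\le1$, $\kappa\ge0$ and $\delta\sqrt K\ge2\log D+4$. Suppose that for every Borel set $A$,*
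$$\nu(A)\le D\gamma(A),\qquad\nu(A)\le\gamma(A)+e^{-K},\qquad\gamma(A)\le D\nu(A)+\kappa .$$
*Then $\Xi$ can be coupled with some $X'$ such that $\operatorname{law}(X')\le(1+2\kappa)\gamma$ and $|\Xi-X'|_{\rm CM}\le\delta$ almost surely.*

An *$\ell$-block* is a possibly empty sum

$$X(t,z)=\sum_p\psi_p(t-t_p-v_p\cdot z-v\cdot z),\qquad z\in\mathbb R^N,\quad N\le\lambda\ell,$$

with the following properties:

- Each *atom* $\psi_p$ is continuous, piecewise linear and compactly supported, with $\int|\psi_p^\sharp|^2\langle t\rangle^{20}dt\le\lambda$.
- The $t_p$ lie in $[-\ell,2\ell]$, and every unit interval contains at most $\lambda$ of them.
- We have $|v|\le\lambda$, and $\sum_p(v_p\cdot z)^2\le\lambda^2|z|^2$ for all $z$.

A block is a network with one hidden layer and one neuron per knot of each atom. We write $\ell\operatorname{dens}(X)$ for its number of neurons. Its standard Gaussian input satisfies

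$$\mathbb E\big[e^{|Z|^2/8};\,|Z|>R\big]\le e^{-R^2/8}2^{N/2}\le e^{-\ell}.\tag{6}$$

We say that $X$ has *accuracy* $(\Delta,\delta,K)$ if a standard Gaussian vector $Z^*$ conditioned on $|Z^*|\le R$ can be coupled with a random function $X'$ such that $\operatorname{law}(X')\le(1+e^{-K})\gamma_\ell$ and, almost surely,

$$|X(t,Z^*)-X'(t)|\le\Delta\mathbf 1_{[0,\ell)}(t)+\delta\langle t/\ell\rangle^{-2}\qquad\text{for all }t\in\mathbb R.\tag{7}$$

**Lemma 6.** *(a) Every $\ell$-block satisfies, for all $z$,*
$$\int|X(\cdot,z)^\sharp|^2\langle t/\ell\rangle^{3/2}dt\le\ell^{-1/30}\max(R,|z|)^2.$$
*(b) Let $f$ be a sum of at most $\ell^2$ terms $\psi(\cdot-x)$, each with $\int|\psi^\sharp|^2\langle t\rangle^{20}dt\le\lambda$, $|x|\le3\ell$ and $\operatorname{dist}(x,A)\ge\ell^{0.9}$. Then $\|\varphi_2*(f^\sharp\mathbf 1_A)\|_{(\ell)}\le1/\ell$.*

### 3.3 Initial blocks

**Proposition 7.** *Fix an $L$-kernel.*

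*(a) For $K\ge\log\ell$, the empty block has accuracy $(0,C\sqrt K,K)$.*

*(b) There is a block with density at most $L^{C_1}$ and accuracy $(0,1/L,L)$.*

*(c) Let $L=m^5$ and $\ell=\lceil L^{C_*}\rceil$. Suppose that $\widehat\varphi_1$ is smooth and supported in $\{1/2\le|\xi|\le2\}$, with each derivative bounded by a constant depending only on its order and on $H$. Suppose also that, for a constant $c_2>0$ depending only on $H$,*

$$\widehat\varphi_2(\xi)^2=c_2\,m^{2\varepsilon-4}\sum_{k\in\mathbb Z}\langle k\rangle^{-2\beta}\langle\xi-2\pi km\rangle^{-4}.\tag{8}$$

*Then there is a block with density at most $Cm^{1+\varepsilon}$ and accuracy $(0,Cm^{\varepsilon-1},m^2/8)$.*

*In (b) and (c), each atom depends on at most one latent variable, and there are more neurons than latent variables.*

For (a), condition $Y_{\rho^2}$ on $\|Y_{\rho^2}\|_{(\ell)}\le C\sqrt K$ and use Lemma 3. Parts (b) and (c) come from a common construction.

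#### 3.3.1 How to change an amplitude by translations

Let

$$g(x)=x-C_q\int_0^x(1-\cos s)^q\,ds,$$

where $1/C_q$ is the mean of $(1-\cos s)^q$. Then $g(x)=\sum_{|p|\le q}g_pe^{\mathbf ipx}$ is an odd trigonometric polynomial. Put $\Gamma(x)=g(x)/x$ and $\mu(x)=\min(1,x^{2q})$.

On $[0,\pi]$, $g$ is concave, vanishes at both ends and lies below the identity. By oddness and periodicity, $|\Gamma(x)|<1$ for $x\neq0$. Moreover, $\Gamma$ tends to $0$ at infinity and $1-\Gamma$ vanishes to order exactly $2q$ at $0$. Therefore

$$\Gamma(x)^2\le1-c_0\mu(x),\qquad|1-\Gamma(x)|+|x\Gamma'(x)|\le C\mu(x).\tag{9}$$

We use a standard tight frame with narrow frequency bands, as in [7]. Let $\omega\ge q$ be a large constant, and let $d$ range over the integer powers of $1+1/\omega$. Choose a smooth $\zeta\ge0$ supported in $[\omega-1,\omega+1]$ with $\sum_d\zeta(d\xi)^2=1$ for $\xi>0$. Define

$$\widehat e_d(\xi)=\sqrt{2d}\,\zeta(d\xi),\qquad\widehat{\tilde e}_d(\xi)=\frac{\omega}{d\xi}\,\widehat e_d(\xi).$$

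For an index $i=(a,d,k,\upsilon)$ with $a\in\{1,2\}$, $k\in\mathbb Z$ and $\upsilon\in\{1,\mathbf i\}$, set $t_i=kd$ and $e_i=\operatorname{Re}(\upsilon e_d(\cdot-t_i))$. By Fourier series in $k$, the $e_i$ with fixed $a$ form a Parseval frame of real $L^2(\mathbb R)$. We may thus write $W_a=\sum G_ie_i$ with independent standard Gaussian $G_i$.

For $\eta>0$ and $u\in\mathbb R$, our substitute for $ue_i$ is

$$e_i^u(t)=\eta^{-1}\sum_{|p|\le q}\operatorname{Re}\big(\upsilon g_p\,\tilde e_d(t-t_i+p\eta ud/\omega)\big).\tag{10}$$

It depends on $u$ only through translations. It is obtained from $e_i$ by multiplying $\widehat e_d$ by $u\Gamma(\eta us/\omega)$, where $s=d\xi$.

Multiply the function $s\mapsto u\big(\Gamma(\eta us/\omega)-\Gamma(\eta u)\big)$ by a cutoff of fixed shape, equal to $1$ on $[\omega-1,\omega+1]$ and supported in $[\omega-2,\omega+2]$. By (9), the product and its derivative are bounded by $C|u|\mu(\eta u)/\omega$. Expanding it in a Fourier series of period $2\pi$ gives

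$$e_i^u=u\Gamma(\eta u)e_i+\sum_{i'}b_{ii'}(u)e_{i'},\qquad\sum_{i'}b_{ii'}(u)^2\langle k-k'\rangle^2\le\frac{Cu^2\mu(\eta u)^2}{\omega^2}.\tag{11}$$

Here $i'$ has the same $(a,d)$ as $i$, and $C$ does not depend on $\omega$.

Let $U\ge1$, and define $\eta$ by $(\eta U)^{2q}=U^{\varepsilon-2}$. Then $U\le\eta^{-1}\le U^{1+\varepsilon}$. For a finitely supported vector $u=(u_i)$, set

$$S=\{i:|u_i|>U\},\qquad\mu_i=\mu(\eta u_i)\mathbf 1_{i\in S},\qquad\Sigma=\sum_i\mu_iu_i^2.$$

Put $\bar e_i=u_ie_i$ for $i\notin S$ and $\bar e_i=e_i^{u_i}$ for $i\in S$. By (11), $\sum\bar e_i=\sum y_ie_i$ for each $a$, where

$$y_{i'}=u_{i'}\big(\mathbf 1_{i'\notin S}+\Gamma(\eta u_{i'})\mathbf 1_{i'\in S}\big)+\sum_{i\in S}b_{ii'}(u_i).$$

We claim that, for $\omega$ large enough,

$$|y|^2\le|u|^2-\tfrac12c_0\Sigma.\tag{12}$$

Indeed, by (9),

$$|y|^2\le|u|^2-c_0\Sigma+2\sum_{i\in S}\sum_{i'}|u_{i'}b_{ii'}|+\sum_{i'}\Big(\sum_{i\in S}b_{ii'}\Big)^2 .$$

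By (11) and Cauchy–Schwarz, the last term is at most $C\Sigma/\omega^2$, and the preceding one is at most

$$\frac C\omega\sum_{i,i'}\mu_i(u_i^2+u_{i'}^2)\langle k-k'\rangle^{-2}.$$

Since $\mu_i$ is a nondecreasing function of $|u_i|$, we have $\mu_iu_{i'}^2\le\mu_iu_i^2+\mu_{i'}u_{i'}^2$. The displayed quantity is therefore at most $C\Sigma/\omega$. This proves (12), and $\omega$ is now fixed.

#### 3.3.2 Error control

The construction depends on:

- a finite set $\mathcal B$ of pairs $(a,d)$;
- numbers $\vartheta\in(0,1]$, $U$ and $K$;
- compactly supported, piecewise linear approximations $\widetilde\Psi_{a,d}$ of $\Psi_{a,d}=\varphi_a*\tilde e_d$, for $(a,d)\in\mathcal B$.

Write $E_{a,d}=\widetilde\Psi_{a,d}-\Psi_{a,d}$. We require $|\mathcal B|$, $d$, $1/d$, $U$ and $\int|E_{a,d}^\sharp|^2\langle t\rangle^{20}dt$ to be at most $L^C$. We also require, for a sufficiently small constant $c_1$,

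$$U^\varepsilon\ge\log^2\ell,\qquad\log\ell\le K\le U^2/8,\qquad\int|E_{a,d}^\sharp|^2\langle t/d\rangle^4dt\le c_1\vartheta/|\mathcal B|.\tag{13}$$

Let $\rho_1=(\rho-2\theta)_+$ and $\rho_2=(1-\vartheta)\rho_1$. Let $\mathcal I$ be the set of indices with $(a,d)\in\mathcal B$ and $t_i\in[-\ell,2\ell]$, and let $N=|\mathcal I|$. Define

$$X(t,u)=\sum_{i\in\mathcal I}\rho_a(t_i)\,\eta^{-1}\sum_{|p|\le q}\operatorname{Re}\big(\upsilon g_p\widetilde\Psi_{a,d}(t-t_i+p\eta u_id/\omega)\big).$$

By (3) and (4), this is an $\ell$-block. We show that it has accuracy $(0,C\delta,K)$, where

$$\delta=U^{1+\varepsilon}\sum_{\mathcal B}\|E_{a,d}\|_{(d)}+U^{\varepsilon-1}\sum_{\mathcal B}d^{-1/2}\int|\varphi_a|\langle t\rangle^2dt+s\sqrt K+K^{-1/2},\tag{14}$$

$$s^2=\vartheta\|\varphi_2\|_2^2+\sum_{(a,d)\notin\mathcal B}\int\widehat\varphi_a(\xi)^2\zeta(d\xi)^2d\xi .$$

Call an error *negligible* if its norm $\|\cdot\|_{(\ell)}$ is at most $L^C\ell^{-1/200}$. By (3), such errors are smaller than $K^{-1/2}$.

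*The target.* In law,

$$Y_{\rho^2}=\sum_{i\in\mathcal I}G_i\,\varphi_a*(\rho_ae_i)+V,\tag{15}$$

where $V$ is independent of $(G_i)_{i\in\mathcal I}$. It consists of the omitted frame terms and of independent noises with profiles $\rho^2-\rho_a^2$. These profiles are at most $4\theta+2\vartheta\mathbf 1_{a=2}$.

To bound the variance of the omitted bands at time $t$, replace $\rho_a$ by the constant $\rho_a(t)$. By the Parseval property, this changes the standard deviation by at most $CL/r$. The remaining omitted indices have their centres at distance at least $\ell/2$ from the support of $\rho$, and $e_d$ decays rapidly. Hence $\operatorname{Var}V(t)\le C(s^2+\theta)$. By Lemma 3, the set $F=\{f:\|f\|_{(\ell)}\le C\delta\}$ satisfies $\mathbb P(V\notin F)\le e^{-3K}$.

*The main term.* Let $|u|\le R$ and write

$$X(\cdot,u)=\sum_{i\in\mathcal I}\rho_a(t_i)\,\varphi_a*e_i^{u_i}+E'+E''.$$

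Here $E'$ collects the terms in $E_{a,d}$ with $|\eta u_i|\le1$, and $E''$ collects the others. The translations in $E'$ are at most $d$, so $E'$ is controlled by the first term of (14). We modify the main sum in three steps.

1. Replace $e_i^{u_i}$ by $\bar e_i$. For $|u_i|\le U$, the multiplier $u_i(\Gamma(\eta u_is/\omega)-1)$ and its first two derivatives are $\mathcal O(U^{\varepsilon-1})$ on the band. Hence
$$|e_i^{u_i}(t)-u_ie_i(t)|\le CU^{\varepsilon-1}d^{-1/2}\langle(t-t_i)/d\rangle^{-2}.$$
This gives the second term of (14).

2. Replace $\rho_a(t_i)\bar e_i$ by $\rho_a\bar e_i$. Each $\bar e_i$ is a sum of at most $2q+1$ functions bounded by $L^C\langle t-x\rangle^{-10}$, with $|x-t_i|\le L^C|u_i|$. Each of them contributes at most $L^Cr^{-1}(1+|u_i|)\langle t-x\rangle^{-9}$. At most $L^CR$ indices have $t_i$ within twice the maximal displacement of $t$. By Cauchy–Schwarz, their total contribution is at most $L^CR^{3/2}/r=L^C\ell^{-1/20}$. For the other indices $|t-x|\ge|t-t_i|/2$, and we sum the tails. The error is negligible.

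3. The sum is now $\sum y_i\,\varphi_a*(\rho_ae_i)$. Delete the coordinates outside $\mathcal I$, and add independent uniform variables on $[-\ell^{-3},\ell^{-3}]$ to the coordinates in $S$. Call the result $y'$. Since $|y|\le R$, both changes are negligible and $|y'|^2\le|y|^2+1$.

*The displaced interpolation errors.* Put $h=\varphi_2*(E''^\sharp\mathbf 1_{\rho\ge\theta})$. Every nonzero term of $E''$ has $\rho(t_i)>2\theta$ and is centred at a point $x$ with $|x-t_i|\le L^CR$. By Lemma 6(b), $E''-h$ is negligible.

For such a term and $\rho(t)\ge\theta$,

$$\frac{\rho_a(t_i)}{\rho(t)}\le1+\frac{|t-t_i|}{\theta r}\le C\Big\langle\frac{t-x}d\Big\rangle,\qquad\Big\langle\frac{t-t_i}d\Big\rangle\le C|\eta u_i|\Big\langle\frac{t-x}d\Big\rangle .$$

Also, $\rho^2-\rho_2^2\ge\vartheta\rho^2$. Apply (5), Cauchy–Schwarz with weights $\langle(t-t_i)/d\rangle^2$, and (13). For the Cameron–Martin norm of $V$, this gives

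$$|h|_{\rm CM}^2\le\frac{C|\mathcal B|}\vartheta\max_{\mathcal B}\int|E_{a,d}^\sharp|^2\langle t/d\rangle^4dt\sum_{|\eta u_i|>1}u_i^2\le\frac{c_0}4\Sigma.$$

Given $u$, draw $V^\circ$ from Lemma 4 and set

$$\Xi=\sum_{i\in\mathcal I}y_i'\,\varphi_a*(\rho_ae_i)+V^\circ+h.$$

We have shown that $\|X(\cdot,u)-\Xi\|_{(\ell)}\le C\delta$.

*The law of $\Xi$.* Let $u$ be standard Gaussian conditioned on $|u|\le R$. For fixed $S$ and $u_S$, the map from $u_{S^c}$ and the added uniform variables to $y'$ is a translation. The law of $(y',V^\circ+h)$ is therefore bounded by the product of $\operatorname{law}(V)$ and a measure with density

$$C\sum_S\ell^{3|S|}\int(2\pi)^{-N/2}e^{-|u|^2/2+c_0\Sigma/8}\,du_S,$$

where the integral is over the values of $u_S$ compatible with $y'$. By (12), this density is at most

$$C(2\pi)^{-N/2}e^{-|y'|^2/2}\Big(1+\ell^3\int_{|x|>U}e^{-c_0\mu(\eta x)x^2/8}dx\Big)^N.$$

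For $|x|>U$ we have $\mu(\eta x)x^2\ge(x/U)^2\log^2\ell$, so the last factor is at most $2$. By (15), $\operatorname{law}(\Xi)\le C\gamma_\ell$.

If $S$ is empty, then $y'=u$ and $h=0$. The total variation distance between $\operatorname{law}(\Xi)$ and $\gamma_\ell$ is thus at most

$$e^{-\ell}+2Ne^{-U^2/2}+e^{-3K}\le e^{-2K}.$$

Lemma 5, with $\kappa=e^{-2K}$ and displacement $C/\sqrt K$, now gives accuracy $(0,C\delta,K)$.

#### 3.3.3 Choice of the parameters

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\Psi^\circ=\chi(\cdot/D)\Psi$, and let $\widetilde\Psi$ be the linear interpolant of $\Psi^\circ$ on $m^{-1}\mathbb Z$.

*Proof of (b).* Take $K=L^3$, $\vartheta=L^{-7}$ and $U=L^{30q}$. Let $\mathcal B$ contain all pairs with $L^{-20}\le d\le L^{20}$. The last three terms of (14) are then $\mathcal O(L^{-3/2})$.

The function $\Psi$ and its first two derivatives are bounded by $L^C\langle t\rangle^{-100}$. So, for $\Psi-\Psi^\circ$, both the norm $\|\cdot\|_{(d)}$ and the right side of (4) are at most $L^CD^{-80}$.

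The function $\widetilde\Psi-\Psi^\circ$ is supported in $[-3D,3D]$ and bounded by $L^Cm^{-2}$. Its second derivative is a measure of mass at most $L^CD$. Its Fourier transform and the first ten derivatives of that transform are therefore bounded by $(LD)^C\min(m^{-2},\xi^{-2})$. The right side of (4) is at most $(LD)^Cm^{2\beta-3}$.

Since $2\beta<3$, taking first $D$ and then $m$ to be large powers of $L$ gives (13) and $C\delta\le1/L$. The density is at most a fixed power $L^{C_1}$. ∎

*Proof of (c).* Take $U=m$, $K=m^2/8$, $\vartheta=1$ and $D=m^\varepsilon$. Let $\mathcal B$ consist of the pairs $(1,d)$ whose band meets $[1/2,2]$. There are boundedly many of them, all with $d$ of order $1$, so the density is at most $Cm^{1+\varepsilon}$. By (8), $s\le Cm^{\varepsilon-2}$.

The functions $\Psi$ and $\Psi^\circ$ stay in a bounded subset of the Schwartz space. Their difference is smaller than any power of $1/m$ in each Schwartz seminorm. Thus $\|E_{1,d}\|_{(d)}\le Cm^{-2}$, and (14) is at most $Cm^{\varepsilon-1}$.

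It remains to check the last condition of (13). By (4), we may disregard $\Psi-\Psi^\circ$. Write $(\widetilde\Psi-\Psi^\circ)(t)=Q(t,\{mt\})$, where $\{\cdot\}$ is the fractional part and

$$Q(t,x)=(1-x)\Psi^\circ(t-x/m)+x\Psi^\circ(t+(1-x)/m)-\Psi^\circ(t).$$

We have $Q(\cdot,0)=Q(\cdot,1)=0$, and $m^2\partial_x^2Q(\cdot,x)$ is bounded in the Schwartz space for $x\in[0,1]$. Hence

$$(\widetilde\Psi-\Psi^\circ)(t)=\sum_kQ_k(t)e^{2\pi\mathbf ikmt},$$

with $m^2\langle k\rangle^2Q_k$ bounded in the Schwartz space.

Each derivative of $1/\widehat\varphi_2$ is bounded by a constant times $1/\widehat\varphi_2$. Plancherel's formula and Cauchy–Schwarz against the sum in (8) give

$$\int|(\widetilde\Psi-\Psi^\circ)^\sharp|^2\langle t\rangle^{20}dt\le Cm^{4-2\varepsilon}\sum_{l\le10}\sum_k\langle k\rangle^{2\beta}\int\langle\xi\rangle^4|\widehat Q_k^{(l)}|^2d\xi\le Cm^{-2\varepsilon}\sum_k\langle k\rangle^{2\beta-4}.$$

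The last series converges, so (13) holds for large $m$. ∎

### 3.4 From short blocks to long blocks

The next step makes the domination much sharper, at almost no cost in density.

**Proposition 8.** *Let $X$ be an $\ell$-block of accuracy $(\Delta,\delta,K)$ for an $L$-kernel, where*

$$10^6\log\ell\le K\le10^{-5}L,\qquad\min(\delta,1)\sqrt K\ge\log^2L.\tag{16}$$

*For $\ell_+=\ell^{3000}$, there is an $\ell_+$-block $X_+$ of accuracy $(\Delta+C\delta,\delta/2,3000K)$ with $\operatorname{dens}(X_+)\le\operatorname{dens}(X)+1/L$.*

*Proof.* A subscript $+$ refers to $\ell_+$. We keep $\theta=\ell^{-1/100}$ and put $M=\ell_+/\ell$, so that $3M\le e^{K/4}$.

*The network.* Let $\widetilde X$ be the block of Proposition 7(b). By Bertrand's postulate, there are $k_0=20000$ distinct primes larger than $L^{C_1+2}$ whose product $P$ satisfies $P\le L^C\le\ell$.

For $i\in\mathbb Z$, let $X_i=\widetilde X$ if one of these primes divides $i$ or if $i\ell\notin[r_+,\ell_+-r_+]$. Otherwise let $X_i=X$. Set

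$$a_i=(\rho_+(i\ell)-2\theta)_+,\qquad I=\{i:a_i>0\},$$

so that $|I|\le3M$. With a scalar input $G$ and separate inputs $Z_i$, define

$$X_+(t)=\sum_{i\in I}a_iX_i\big(t-(i+PG)\ell,\,Z_i\big).$$

Since $\lambda_+=\ell^3$, this is an $\ell_+$-block. Its common displacement is $P\ell G$, and the old common displacements become individual ones.

It contains at most $M$ copies of $X$, and at most $CM(L^{-C_1-2}+r_+/\ell_+)$ copies of $\widetilde X$. This proves the bound on the density.

*The coupling.* For every $i\in\mathbb Z$, draw an independent pair $(Z_i^*,X_i')$ as in (7) for the block $X_i$. Independently, put each $i\in I$ in a set $S$, with the probability that a standard Gaussian input of $X_i$ has norm greater than $R$. For $i\in S$, draw $Z_i$ from the Gaussian law conditioned on that event. For $i\in I\setminus S$, put $Z_i=Z_i^*$. With an independent standard Gaussian $G$, the vector $Z_+=(G,(Z_i)_{i\in I})$ is standard Gaussian.

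Write $PG=J+\tau$ with $J\in\mathbb Z$ and $\tau\in[0,1)$, and define

$$w(t)=\rho_+(t)^2-\sum_{k\in I}a_k^2\,\rho(t-(k+\tau)\ell)^2.$$

Only indices with $|t-k\ell|\le3\ell$ contribute, and $3\ell/r_+\le\theta$. The sum thus lies between $(\rho_+-3\theta)_+^2$ and $(\rho_+-\theta)_+^2$. It follows that

$$0\le w\le6\theta,\qquad w\ge\theta^2\ \text{ on }\{\rho_+\ge\theta\}.$$

The effect of the large inputs is

$$f(t)=\sum_{i\in S}a_i\big[X_i(\cdot,Z_i)-X_i(\cdot,Z_i^*)\big]\big(t-(i+PG)\ell\big).$$

Let $h=\varphi_2*(f^\sharp\mathbf 1_{\rho_+\ge\theta})$. Use (5), Cauchy–Schwarz with weights $\langle t/\ell-i-PG\rangle^{3/2}$, and Lemma 6(a). For the Cameron–Martin norm of $Y_w$, we get

$$|h|_{\rm CM}^2\le C\theta^{-2}\ell^{-1/30}\sum_{i\in S}|Z_i|^2\le\frac14\sum_{i\in S}|Z_i|^2.\tag{17}$$

By Lemma 3, $Y_w$ belongs to $F=\{\|\cdot\|_{(\ell_+)}\le1/L\}$ except with probability $e^{-L}$. Given all the preceding variables, draw $V^\circ$ by applying Lemma 4 to $Y_w$, $F$ and $h$. Set

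$$\Xi(t)=\sum_{k\in I}a_kX'_{k-J}\big(t-(k+\tau)\ell\big)+V^\circ(t)+h(t).\tag{18}$$

*The error.* Suppose that $|Z_+|\le R_+$. We pass from $X_+$ to $\Xi$ as follows.

1. Replace each $Z_i$ by $Z_i^*$ and add $h$. The error is $f-h$. The atoms of $f$ are centred within $3\lambda_+R_+$ of $\{\rho_+>2\theta\}$, hence at distance at least $\ell_+^{0.9}$ from $\{\rho_+<\theta\}$. Lemma 6(b) gives $\|f-h\|_{(\ell_+)}\le1/\ell_+$.

2. Replace $a_i$ by $a_{i+J}$ for all $i\in\mathbb Z$. We have $|a_i-a_{i+J}|\le C\ell^2R_+/r_+$. Summing over atoms gives $\|X_i(\cdot,Z_i^*)\|_{(\ell)}\le\ell^2$. The error has norm at most $C\ell^4R_+/r_+\le1/L$.

3. Replace $X_i(\cdot,Z_i^*)$ by $X_i'$. The copies of $\widetilde X$ contribute at most $C/L$ in norm. The copies of $X$ are attached to disjoint intervals, which lie inside $[0,\ell_+)$ at distance at least $r_+/2$ from its ends. They contribute at most $\Delta+C\delta$ on $[0,\ell_+)$, and at most $C\delta(\ell/r_+)\langle t/\ell_+\rangle^{-2}$ outside.

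4. Add $V^\circ$, whose norm is at most $1/L$.

By (16), $\delta\ge L^{-1/2}$. Therefore

$$|X_+(t)-\Xi(t)|\le(\Delta+C\delta)\mathbf 1_{[0,\ell_+)}(t)+\tfrac14\delta\langle t/\ell_+\rangle^{-2}.\tag{19}$$

*Upper bounds on the law.* Let $\nu$ be the unconditioned law of $\Xi$. For each fixed $\tau$, the sum (18) would have law exactly $\gamma_{\ell_+}$ if the $X'_{k-J}$ were independent with law $\gamma_\ell$ and $V^\circ+h$ were an independent copy of $Y_w$.

Given $G$, the $X_i'$ are independent of $S$ and of $(Z_i)_{i\in S}$. Lemma 4, (17) and (6) give

$$\nu\le4(1+e^{-K})^{3M}(1+e^{-\ell})^{3M}\gamma_{\ell_+}\le5\gamma_{\ell_+}.$$

Since $h=0$ when $S$ is empty, the total variation distance between $\nu$ and $\gamma_{\ell_+}$ is at most $3M(e^{-K}+e^{-\ell})+e^{-L}$.

*Lower bound on the law.* Let $p$ and $\tilde p$ be the densities, with respect to $\gamma_\ell$, of the functions $X'$ associated with $X$ and $\widetilde X$. We have $\int(1-p)_+d\gamma_\ell=\int(p-1)_+d\gamma_\ell\le e^{-K}$, and likewise for $\tilde p$ with $e^{-L}$. Markov's inequality yields

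$$\gamma_\ell(p<1-e^{-K/2})\le e^{-K/2},\qquad\gamma_\ell(\tilde p<1-e^{-K/2})\le e^{-L/2}.$$

Let $(y_k)_{k\in I}$ be independent with law $\gamma_\ell$. Outside an event of probability

$$(3Me^{-K/2})^{k_0}+3Me^{-L/2}\le2e^{-5000K},$$

at most $k_0$ indices satisfy $p(y_k)<1-e^{-K/2}$, and none satisfies $\tilde p(y_k)<1-e^{-K/2}$.

Assign a different prime to each of the exceptional indices. By the Chinese remainder theorem, some integer $J_0\in[0,P)$ makes each exceptional $k-J_0$ divisible by its prime, so that $X_{k-J_0}=\widetilde X$. Moreover, $\mathbb P(J=J_0\mid\tau)\ge c/P$.

At such a configuration $(y_k)$, the conditional density of $(X'_{k-J})_{k\in I}$ given $\tau$ is therefore at least

$$(c/P)(1-e^{-K/2})^{3M}\ge c/P.$$

The event $S=\emptyset$ is independent of this family and has probability at least $1/2$. On that event, $V^\circ+h$ is $Y_w$ conditioned on $F$. Averaging over $\tau$, we obtain

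$$\gamma_{\ell_+}(A)\le CP\,\nu(A)+3e^{-5000K}\qquad\text{for every Borel set }A.$$

*Conclusion.* Now condition on $|Z_+|\le R_+$, whose complement has probability at most $e^{-\ell_+}$. The conditional law of $\Xi$ satisfies the three inequalities of Lemma 5, with $D=CP$, $\kappa=e^{-4000K}$ and $K/2$ in place of $K$.

Since $\log D\le C\log L$, condition (16) allows the displacement $\min(\delta,1)/C$. By Lemma 3, its norm $\|\cdot\|_{(\ell_+)}$ is at most $\delta/4$ if this $C$ is large enough. Together with (19), this proves the proposition. ∎

**Proposition 9.** *Let $\ell=\lceil L^{C_*}\rceil$, and let $X$ be a block from Proposition 7 whose accuracy $(0,\delta,K)$ satisfies (16). For each $T\ge\ell$, there are a network $f$ with one hidden layer and a coupling with the stationary process $Y$ such that*

$$\mathbb P\Big(\sup_{[0,T]}|f(\cdot,Z)-Y|>C\delta\Big)\le T^{-50}.$$

*The network has at most $C(\operatorname{dens}(X)+1/L)T$ neurons and latent variables. Each neuron reads at most $C\log\log T$ latent variables, and $|f|\le T^2$ everywhere.*

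*Proof.* Conditions (3) and (16) are preserved under

$$(\ell,L,K,\delta)\mapsto(\ell^{3000},3000L,3000K,\delta/2).$$

Iterate Proposition 8 until the current length $\ell'$ satisfies $\ell'\le T<(\ell')^{3000}$. This takes at most $\log\log T$ steps. The resulting block has density at most $\operatorname{dens}(X)+2/L$ and accuracy $(C\delta,\delta,K')$, with $K'\ge300\log T$.

Each step adds one input to each neuron. Each new shift variable comes with at least one new copy of $\widetilde X$, so the latent dimension never exceeds the number of neurons.

Sum copies of this block with separate inputs, translated by $i\ell'$ for $|i|\le5T/\ell'$. Except with probability $e^{-\ell'}+e^{-K'}$, each copy satisfies (7) with an exact sample of $\gamma_{\ell'}$. The errors sum to at most $C\delta$.

The profiles sum to $1$ on $[-2T,2T]$. On $[0,T]$, the missing independent noise has standard deviation at most $CLT^{-99}$. As in Lemma 3, it is uniformly smaller than $\delta$ there, except with probability $T^{-60}$.

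Finally, there are at most $CT^{1.001}$ atoms, and each is bounded by $\|\varphi_2\|_2\|\psi^\sharp\|_2\le T^{0.001}$. ∎

### 3.5 NN representation of fBm

By self-similarity, it suffices to reach error $C$ on $[0,n]$ with $Cn$ neurons and latent variables, for large $n$. We then rescale and replace $n$ by $\lfloor n/C\rfloor$. Bounded values of $n$ are covered by the zero network.

#### 3.5.1 Decomposition into scales

Let $j_0$ be a large constant, and let $j_1=\lfloor c_3\log_2n\rfloor$ with $c_3$ small. Set

$$m_j=2^{\alpha j},\quad b_j=m_j^{\varepsilon-2}\qquad(j_0\le j\le j_1),$$

$$m_j=1,\quad b_j=2^{j-2j_0}\qquad(-j_1\le j<j_0).$$

Put $A_j(\xi)=b_j^2\langle\xi/m_j\rangle^{-2\beta}$ for $|j|\le j_1$, and $A_j=0$ otherwise. Define

$$\Theta(\xi)=1-\sum_j|2^j\xi|^{2H+1}A_j(2^j\xi).$$

Because $2H+1<2\beta$, applying $(\xi\partial_\xi)^l$ to the $j$-th term gives a function bounded by $C_lb_j^2m_j^{2H+1}$. The sum of these bounds tends to $0$ as $j_0\to\infty$, uniformly in $n$. We may thus assume that $1/2\le\Theta\le1$, with bounds on $(\xi\partial_\xi)^l\Theta$ that are independent of $j_0$ and $n$.

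Choose an even smooth $\chi_0$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_j\chi_0(2^j\xi)^2=1$ for $\xi\ne0$. Put

$$\widehat\varphi_{1,j}(\xi)=\chi_0(\xi)|\xi|^{-H-1/2}\Theta(2^{-j}\xi)^{1/2}.$$

These functions satisfy the smoothness assumption of Proposition 7(c) uniformly in $j$, and $\|\varphi_{1,j}\|_2^2\le0.6$. Comparing spectral densities gives the representation

$$B^H(t)=\sum_{j\in\mathbb Z}2^{jH}\big(Y^j(2^{-j}t)-Y^j(0)\big),\tag{20}$$

where the $Y^j$ are independent stationary Gaussian processes with spectral densities $\widehat\varphi_{1,j}^2+A_j$.

#### 3.5.2 Approximation of the scales

For $|j|\le j_1$, we apply Proposition 9 with $T=2^{-j}n$. If $c_3$ is small, then $n^{1/2}\le T\le n^{3/2}$, and $T\ge\lceil L^{C_*}\rceil$ for each value of $L$ used below. Subtracting the value of a network at $t=0$ at most doubles its number of neurons.

*Scales $j_0\le j\le j_1$.* Write $m=m_j$ and define $\varphi_2$ by (8). We have

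$$\langle k\rangle^{-2\beta}\le C\langle\xi/m\rangle^{-2\beta}\langle\xi-2\pi km\rangle^{2\beta}.$$

Since $2\beta<3$, a small $c_2$ ensures that $\widehat\varphi_2^2\le A_j/2$. The term of (8) with $2\pi km$ nearest to $\xi$ gives $\widehat\varphi_2\ge cm^{-4}\langle\xi\rangle^{-\beta}$. Thus $(\varphi_{1,j},\varphi_2)$ is an $m^5$-kernel.

The block of Proposition 7(c) satisfies (16). Proposition 9 therefore generates the corresponding stationary process with error $Cm^{\varepsilon-1}$ and $Cm^{1+\varepsilon}T$ neurons.

The rest of $Y^j$ has spectral density $A_j-\widehat\varphi_2^2\in[A_j/2,A_j]$, and all derivatives of this density are $\mathcal O(A_j)$. After division by $Cb_jm^{1/2}$, this process has an $m^5$-kernel with zero first component. Start from the empty block with $K=\log^4L$. Proposition 9 gives error $Cm^{\varepsilon-3/2}\log^2m$ with at most $CT$ neurons.

By (2), these scales contribute a total error and a total number of neurons of at most

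$$C\sum_{j\ge j_0}2^{j(H-\alpha(1-\varepsilon))}\le C\qquad\text{and}\qquad Cn\sum_{j\ge j_0}2^{j(\alpha(1+\varepsilon)-1)}\le Cn.$$

*Scales $-j_1\le j<j_0$.* With $\widehat\varphi_2=\sqrt{A_j}$, the pair $(\varphi_{1,j},\varphi_2)$ is an $L$-kernel for $L=4^{2j_0-j}$. Start again from the empty block with $K=\log^4L$. The total error and number of neurons are at most

$$C\sum_{j<j_0}2^{jH}(2j_0-j)^2\le C\qquad\text{and}\qquad Cn\sum_{j<j_0}2^{-j}4^{j-2j_0}\le Cn.$$

*Scales $j<-j_1$.* We discard these. Their sum has variance at most $Cn^{-2c_3H}$, and its increments have smaller variance than those of $B^H$. By Dudley's bound and Gaussian concentration, it is bounded by $1$ on $[0,n]$, except with probability $n^{-20}$.

*Scales $j>j_1$.* Let $V$ be this part of (20). Since $\widehat\varphi_{1,j}$ is supported in $(-\pi,\pi)$, Poisson summation allows us to write

$$Y^j(t)=\sum_{k\in\mathbb Z}G_{j,k}\,\varphi_{1,j}(t-k)$$

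with independent standard Gaussian $G_{j,k}$.

Let $D=2^{j_1(1-H)/2}$, which is comparable to a positive power of $n$. Then $\mathbb E|V(t)-V(s)|^2\le CD^{-4}|t-s|^2$. Except with probability $n^{-20}$, the oscillation of $V$ is at most $1$ on every interval $[(i-1)D,iD]$ with $1\le i\le\lceil n/D\rceil$.

In the series for $V(iD)-V((i-1)D)$, keep the terms with $j\le C\log n$ and $|k-2^{-j}iD|\le D^{1/2}$. Call their sum $\Delta_i$. The $\varphi_{1,j}$ are bounded in the Schwartz space, so the discarded terms have standard deviation at most $n^{-30}$.

By the properties of the ramp (1), the network

$$\sum_{i\le\lceil n/D\rceil}\big[\sigma(t-iD+\Delta_i)-\sigma(t-iD)\big]$$

is within $C$ of $V$ on $[0,n]$, except with probability $2n^{-20}$. It has at most $CnD^{-1/2}\log n\le n$ neurons, latent variables and nonzero parameters.

#### 3.5.3 Architecture

Place all these networks side by side, with separate latent variables and independent couplings, and add their outputs. The result has one hidden layer, at most $Cn$ neurons and latent variables, and at most $Cn\log\log n$ nonzero parameters.

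Its uniform error on $[0,n]$ is at most $C$, except with probability $n^{-19}$. By the bound $|f|\le T^2$ in Proposition 9 and the bound on the ramps, the $L^2(\mathbb P)$ norm of this error is at most $n^5$. Cauchy–Schwarz then bounds the expected error by $C$. This completes the proof of Theorem 1. ∎

## A Complements

### A.1 Proof of Lemma 3

Since $\beta>1$, we have $\mathbb E|V(t)-V(t')|^2\le CL^2|t-t'|$. The standard deviation of $Y_{\rho^2}(t)$ is at most $1$ everywhere, and at most $|t|^{-90}$ for $|t|\ge3\ell$.

Apply Dudley's entropy bound and Gaussian concentration [13] on each interval $[k,k+1]$. For $|k|\le4\ell$, the supremum of $|V|$ is at most $Cs\sqrt K$, except with probability $e^{-K}\ell^{-2}$. For larger $|k|$, it is at most $C|k|^{-90}\sqrt{K+\log|k|}$, except with probability $e^{-K}k^{-2}$. Summing proves the first assertion.

The second follows from $|h(t)|\le|h|_{\rm CM}(\operatorname{Var}Y_{\rho^2}(t))^{1/2}$. ∎

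### A.2 Proof of Lemma 4

Let $h^*$ be the measurable linear functional associated with $h$. Let $V^\circ$ be $V$ conditioned on $F\cap\{h^*\le0\}$, an event of probability at least $1/4$.

By the Cameron–Martin formula, the density of $V^\circ+h$ at $y$, relative to the law of $V$, is at most $4\exp(h^*(y)-|h|_{\rm CM}^2/2)$. It vanishes unless $h^*(y)\le|h|_{\rm CM}^2$. ∎

### A.3 Proof of Lemma 5

Let $\Phi$ be the standard Gaussian distribution function, and put $b=\sqrt K\ge4$. For a closed set $A$, let $A^\delta=A+\{h:|h|_{\rm CM}\le\delta\}$. This set is closed, because the Cameron–Martin ball is compact.

Write $\gamma(A)=\Phi(x)$. The Gaussian isoperimetric inequality [4] states that $\gamma(A^\delta)\ge\Phi(x+\delta)$. We also use $\Phi'(y)/\Phi(y)\ge-y$.

- If $x\le-b$, then $\Phi(x+\delta)\ge e^{\delta(b-1)}\Phi(x)\ge D\gamma(A)\ge\nu(A)$.
- If $|x|\le b$, then $\Phi(x+\delta)-\Phi(x)\ge\delta\Phi'(b+1)\ge e^{-K}$. Again $\gamma(A^\delta)\ge\nu(A)$.
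- If $x\ge b$, then $1-\gamma(A^\delta)\le\gamma(A^c)/D\le\nu(A^c)+\kappa$, and $\gamma(A^\delta)\ge1/2$.

In all three cases, $\nu(A)\le(1+2\kappa)\gamma(A^\delta)$.

Strassen's theorem [14] applies to two finite measures of equal mass on Polish spaces and to a closed relation. It gives a coupling carried by the relation, provided every closed set has mass at most that of the set of points related to it.

Add to $\nu$ an isolated point of mass $2\kappa$, related to every point. Apply the theorem to this measure and $(1+2\kappa)\gamma$, with the relation $|y-y'|_{\rm CM}\le\delta$. Removing the added point gives the required coupling. ∎

### A.4 Proof of Lemma 6

(a) Put $\bar R=\max(R,|z|)$ and $x_p=t_p+v_p\cdot z+v\cdot z$. Then

$$\langle t-t_p-v\cdot z\rangle\le2\langle t-x_p\rangle\langle v_p\cdot z\rangle,\qquad\langle t/\ell\rangle\le C\lambda\langle t-x_p\rangle\langle\bar R/\ell\rangle.$$

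There are at most $4\lambda\ell$ atoms, so Hölder's inequality gives

$$\sum_p\langle v_p\cdot z\rangle^{3/2}\le C\lambda^2\ell^{1/4}\bar R^{3/2}.$$

Apply Cauchy–Schwarz to $\sum_p\psi_p^\sharp(t-x_p)$ in two ways. First use the weights $\langle t-t_p-v\cdot z\rangle^{3/2}$, whose inverses sum to at most $C\lambda$. Then use equal weights. The integral in the statement is at most

$$C\lambda^6\langle\bar R/\ell\rangle^{3/2}\min\big(\ell^{1/4}\bar R^{3/2},\ell^2\big).$$

Use the first term of the minimum for $\ell^{0.6}\le\bar R\le\ell^{7/6}$, and the second for larger $\bar R$. In both cases the bound is at most $C\lambda^6\ell^{-1/20}\bar R^2\le\ell^{-1/30}\bar R^2$.

(b) By Cauchy–Schwarz, $\|\varphi_2*u\|_{(\ell)}\le CL\big(\int u^2\langle t/\ell\rangle^4dt\big)^{1/2}$ for every function $u$. Each term therefore contributes at most $CL\lambda^{1/2}\ell^{-7.2}$, and there are at most $\ell^2$ terms. ∎
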